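# An interior point algorithm with quasi-polynomial smoothed complexity for finding strict local minimisers of regular nonlinear programming problems

Claude

*Autonomous unpublished manuscript*

## Abstract

An interior point algorithm for non-convex problems with nonlinear equality constraints and $n$ non-negative variables is analysed. The data are assumed to have Lipschitz continuous second derivatives. The nearly feasible points are assumed to form a bounded set on which the linear independence constraint qualification holds, and a positive, nearly feasible starting point is given. For every such problem, the limit points of the solution estimates satisfy the first order and weak second order optimality conditions.

Much more is shown when the linear term of the objective has been perturbed by a random vector, uniform in a ball of radius $\sigma$. With probability one the algorithm converges quadratically to a strict local minimiser of the perturbed problem, at which strict complementarity and second order sufficiency hold. With probability at least $1-\delta$ it comes within distance $\epsilon$ of this minimiser in
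$$(\Lambda/\delta)^{O(1+\log n/\log\log\Lambda)}+\lceil\log\log(1/\epsilon)\rceil$$
iterations, where $\Lambda$ is a known bound on $n$, $\sigma$, $n/\sigma$ and the constants of the problem. The first term is polynomial when only polylogarithmically many bounds can be nearly active at one point.

**Key Words:** Non-convex programming, interior point methods, global convergence, local minimisers, smoothed analysis.

## 1 Introduction

The success of interior point methods in linear programming led to globally convergent primal-dual algorithms for non-convex problems (see for example [9], [11]). In this paper we consider the problem

$$\min\ f(x)\qquad \text{subject to}\qquad g(x)=0,\quad x\ge 0, \tag{1}$$

where $f:\Re^n\to\Re$ and $g:\Re^n\to\Re^q$. Its first order optimality conditions are

$$\nabla f(x)-\nabla g(x)^Ty-z=0,\qquad g(x)=0,\qquad Xz=0,\qquad x,z\ge0, \tag{2}$$

where $X=\mathrm{diag}\{x^{(1)},\dots,x^{(n)}\}$ and $\nabla g$ is the Jacobian.

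Akrotirianakis and Rustem [2] introduced a merit function with the aim of steering the iterates to a minimiser rather than to a saddle point. Their main theorem assumes linear independence, strict complementarity, second order sufficiency and bounded positive definite Hessian approximations. It concludes that the limit satisfies (2), and gives no rate.

Later work added second order conditions and iteration bounds. Conn *et al.* [5] proved convergence to points satisfying the weak second order conditions. Haeser *et al.* [14] need $O(\epsilon^{-3/2})$ iterations for an $\epsilon$-stationary point under linear constraints. For nonlinear constraints, and with various notions of stationarity, the bounds include $O(\epsilon^{-7/4})$ by Hinder and Ye [16], $\tilde O(\epsilon^{-7/2})$ by He *et al.* [15], and $O(\epsilon^{-3/2})$ by Pei *et al.* [19].

These bounds are polynomial in $1/\epsilon$, and the points they deliver need not be near a local minimiser. There are good reasons for this. The order $\epsilon^{-3/2}$ is optimal in high dimension for functions with Lipschitz Hessians [4]. Barrier methods can converge to points that are not minimisers [13]. For quadratic programs over polytopes, finding a point satisfying (2) is CLS-complete [10], and finding a local minimiser is NP-hard [1].

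We show that a small random change in the linear term removes these obstacles, at a quasi-polynomial cost. Following the smoothed analysis of Spielman and Teng [20], we write

$$f(x)=\bar f(x)+v^Tx, \tag{3}$$

where $\bar f$ is arbitrary and $v$ is random. The algorithm sees only $f$. Under the smoothness and regularity assumptions of Section 3, Theorem 2 gives the conclusion of [2] for every $v$. For random $v$ it gives convergence to a strict local minimiser, and strict complementarity and second order sufficiency become conclusions instead of hypotheses. The accuracy enters the iteration bound only through $\log\log(1/\epsilon)$, and the remaining term is quasi-polynomial.

That these two conditions hold for almost every perturbation is classical, see Spingarn and Rockafellar [21]. The quantitative Sard theorems of Yomdin [23] control all critical points at once, with constants exponential in $n$. Such a loss is unavoidable, because a perturbed problem can still have exponentially ill-conditioned solutions (see Section 5). Our contribution is an algorithm which reaches a well-conditioned one. Smoothed bounds for interior point methods are known in linear programming [7], but we know of none for problem (1).

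Our approach is to solve a sequence of barrier problems whose linear terms follow a random walk that ends at the given objective. Each problem is started from the best point found so far. Three earlier ideas lie behind the analysis. Random linear terms stabilise a *global* minimiser, as in Beier and Vöcking [3] and Suggala and Netrapalli [22]. Random walk perturbations were used in online prediction by Devroye *et al.* [6]. The number of combinatorial patterns is weighed against the codimension of each, as in the quasi-polynomial bound of Etscheid and Röglin [8] for local maximum cuts.

Section 2 sets out the primal-dual framework. Section 3 treats the inner iterations and the final Newton phase. Section 4 proves the main theorem, and Section 5 discusses its scope.

## 2 The Primal-Dual Framework

Let $e=(1,\dots,1)^T$ and $w=(x,y,z)$. For a barrier parameter $\mu>0$ and a linear term $b\in\Re^n$ we use the perturbed optimality conditions

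$$\nabla\bar f(x)+b-\nabla g(x)^Ty-z=0,\qquad g(x)+\mu y=0,\qquad Xz=\mu e. \tag{4}$$

The choice $b=v$ corresponds to problem (1). The choice $b=v+c$ corresponds to the objective $f(x)+c^Tx$, and so requires no knowledge of $v$.

We always define $y$ and $z$ from $x$ by the first two equations of (4). Write

$$A=\nabla g(x),\qquad G=G(x,y)=\nabla^2\bar f(x)-\sum_{i=1}^q y^{(i)}\nabla^2g^{(i)}(x).$$

With $Z=\mathrm{diag}(z)$, Newton's method for (4) reduces to

$$(G+\mu^{-1}A^TA+X^{-1}Z)\,\Delta x=\mu X^{-1}e-z. \tag{5}$$

Progress is measured by the penalty-barrier function of Fiacco and McCormick [12], also used by Forsgren and Gill [11],

$$\phi(x;b)=\bar f(x)+b^Tx-\mu\sum_{i=1}^n\ln x^{(i)}+\frac1{2\mu}\|g(x)\|^2 . \tag{6}$$

It is affine in $b$, and

$$X\nabla\phi=Xz-\mu e,\qquad \nabla^2\phi=G+\mu^{-1}A^TA+\mu X^{-2}. \tag{7}$$

For an index set $I$, the subvector of $d$ is $d_I$, and

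$$T(x,I)=\{d:\ \nabla g(x)d=0,\ d_I=0\}.$$

The weak second order condition at a solution of (2) is that $d^TGd\ge0$ on $T(x,I)$, with $I=\{i:x^{(i)}=0\}$.

## 3 Merit function and inner iterations

Let $\Omega=\{x\ge0:\|g(x)\|\le1\}$. The level $1$ is only a normalisation of $g$. Norms are Euclidean, and $\log$ is to base 2.

**Assumptions.** A number $\Lambda\ge\max\{4,n\}$ is known for which the following hold.

**A1:** The set $\Omega$ lies in a ball of radius $R\le\Lambda-1$ about the origin. On the concentric ball $\mathcal B$ of radius $R+1$, the functions $\bar f,g^{(1)},\dots,g^{(q)}$ and their first and second derivatives are bounded by $\Lambda$, and the second derivatives are $\Lambda$-Lipschitz. Also $\|v\|\le\Lambda$.

**A2:** $\|X\nabla g(x)^Ty\|\ge\|y\|/\Lambda$ for all $x\in\Omega$ and all $y$. A point $\hat x\ge e/\Lambda$ with $\|g(\hat x)\|\le1/2$ is given.

**A3** (used only where stated)**:** The vector $v$ is random, and for every $h$ the total variation distance between the laws of $v$ and $v+h$ is at most $\Lambda\|h\|$.

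On a compact $\Omega$, the inequality in A2 holds for some $\Lambda$ exactly when the gradients of the equality constraints and of the active bounds are linearly independent throughout $\Omega$.

Assumption A3 holds if $v$ is uniform in a ball of radius $\sigma$ with $n/\Lambda\le\sigma\le\Lambda$. Indeed, the distance is then at most $1-(1-\|h\|/\sigma)^n\le n\|h\|/\sigma$ for $\|h\|\le\sigma$.

Let $\kappa\in\{1,\dots,n\}$ be a known number such that no point of $\Omega$ has more than $\kappa$ components below $1/\Lambda$. One may always take $\kappa=n$. Put

$$p=1+\Big\lfloor\frac{\log\kappa}{\log\log\Lambda}\Big\rfloor . \tag{8}$$

All tolerances are powers of one parameter $\theta$, which is itself a power of $1/2$:

$$\theta\le\Lambda^{-a_0},\qquad s=\theta^{8p+16},\qquad \mu=s^3,\qquad N=\theta^2/s^2 . \tag{9}$$

We write $\alpha\lesssim t$, or $\alpha=O_\Lambda(t)$, if $\|\alpha\|\le\Lambda^kt$ for an absolute constant $k$. Only finitely many such $k$ occur, and none depends on $\theta$, $p$ or $a_0$. We fix the absolute constant $a_0\ge4$ so large that one spare factor $\theta$ absorbs any of these powers $\Lambda^k$, together with any numerical constant. Note that $s\le\theta^{24}$.

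### 3.1 Approximate central points

We call $w$ an *approximate central point for $b$* if $x\in\Omega$, $x>0$, and

$$\|Xz-\mu e\|\le\mu/2,\qquad X\nabla^2\phi(x;b)X\succeq-\mu I. \tag{10}$$

Such a point is found by the following iteration. It tries the primal-dual Newton step and safeguards it by an affine scaling step of the kind used in [14]. Eigenvectors are chosen, and ties are broken, by fixed measurable rules.

**Algorithm 1** Solution of one barrier problem

> Given $b$, $\mu$ and a positive point $x\in\Omega$.
>
> Repeat until (10) holds
>
> 1. If $\|Xz-\mu e\|>\mu/2$, let $h$ have length $\mu^3$ and the direction of $\mu e-Xz$.
> 2. Otherwise let $h$ be an eigenvector for the least eigenvalue of $X\nabla^2\phi X$, with $\|h\|=\mu^3$ and $h^T(Xz-\mu e)\le0$.
> 3. Set $x_+=x+Xh$.
> 4. If (5) has a unique solution, and $x+\Delta x$ is a positive point of $\Omega$ with smaller merit value than $x_+$, set $x_+=x+\Delta x$.
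> 5. Set $x=x_+$.
>
> End

**Lemma 1** *Let $\|b\|\le\Lambda+1$, and let the starting point satisfy $\phi(x;b)\le1/(4\mu)$. Then Algorithm 1 stays in $\Omega$, never increases $\phi$, and stops within $2\mu^{-8}$ iterations.*

**Proof** At positive points of $\mathcal B$ we have

$$\phi(x;b)\ge\|g(x)\|^2/(2\mu)-O_\Lambda(1). \tag{11}$$

Hence such a point with $\phi\le1/(4\mu)$ belongs to $\Omega$.

For $\|h\|\le\mu^3$ the point $x+Xh$ is positive and lies in $\mathcal B$. By A1, the Hessian of $h\mapsto\phi(x+Xh;b)$ has norm and Lipschitz constant $O_\Lambda(1/\mu)$ on this set. By (7) and Taylor's theorem, the step of line 1 changes $\phi$ by at most $-\mu^4/2+O_\Lambda(\mu^5)$. The step of line 2 changes it by at most $-\mu^7/2+O_\Lambda(\mu^8)$.

Every iteration therefore lowers $\phi$ by at least $\mu^7/4$. The bound on their number follows from (11). •

The next lemma collects the consequences of A2.

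**Lemma 2** *Let $x\in\Omega$, let $x^{(i)}\le\Lambda^{-4}$ for $i\in I$, and let $S$ be the complement of $I$.*

*(i) $\|(A^Ty)_S\|\ge\|y\|/(2\Lambda^2)$ for all $y$. For any $d$ and $\alpha$ there is $d'$ with*
$$Ad'=0,\qquad d'_I=\alpha_I,\qquad d'-d\lesssim\|Ad\|+\|d_I-\alpha_I\|.$$

*(ii) Let $y\lesssim1$ and $0\le\lambda\le1$, and suppose that $d^TG(x,y)d\ge\lambda\|d\|^2$ on $T(x,I)$. If $\|(x',y')-(x,y)\|\le r\le1$, then $d^TG(x',y')d\ge(\lambda-O_\Lambda(r))\|d\|^2$ on $T(x',I)$.*

**Proof** By A2 we have $q\le n$, so that $\|A\|\le\Lambda^{3/2}$. Then
$$\|y\|/\Lambda\le\|XA^Ty\|\le\Lambda\|(A^Ty)_S\|+\Lambda^{-5/2}\|y\|,$$
which gives the first claim. To obtain $d'$, overwrite $d_I$ by $\alpha_I$ and add the least norm correction in the components $S$.

For (ii), let $d'\in T(x',I)$ be a unit vector. Then $Ad'\lesssim r$, so by (i) there is $d\in T(x,I)$ with $d-d'\lesssim r$. Hence
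$$d'^TG(x',y')d'\ge d^TG(x,y)d-O_\Lambda(r)\ge\lambda-O_\Lambda(r).\qquad\bullet$$

**Lemma 3** *Let $w$ and $\bar w$ be approximate central points for $b$ and $\bar b$, where $\|b\|,\|\bar b\|\le\Lambda+1$. Let $\bar A$ and $\bar G$ be evaluated at $\bar w$.*

*(i) $z>0$, $\ w\lesssim1$, $\ g(x)\lesssim\mu$ and $\phi(x;0)\lesssim1$.*

*(ii) $w-\bar w\lesssim\|x-\bar x\|+\|b-\bar b\|+\mu$.*

*(iii) If $\|w-\bar w\|\le r\le1$, then*
$$b-\bar b=(z-\bar z)-\bar G(x-\bar x)+\bar A^T(y-\bar y)+O_\Lambda(r^2),\qquad \bar A(x-\bar x)\lesssim r^2+\mu. \tag{12}$$

*(iv) If $Ad=0$, then $d^TGd\ge-2\mu\|X^{-1}d\|^2$.*

**Proof** By (10), $\mu/2\le x^{(i)}z^{(i)}\le3\mu/2$, so $z>0$. The identity

$$XA^Ty=X(\nabla\bar f(x)+b)-Xz \tag{13}$$

and A2 give $y\lesssim1$. Hence $z\lesssim1$ and $g(x)=-\mu y\lesssim\mu$. It follows that $1/x^{(i)}\lesssim1/\mu$, so the barrier and penalty terms of $\phi$ are $O_\Lambda(1)$. This proves (i).

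Subtract from (13) the same identity at $\bar w$, and use $\|Xz-\bar X\bar z\|\le\mu$. This yields
$$XA^T(y-\bar y)\lesssim\|x-\bar x\|+\|b-\bar b\|+\mu .$$
Now A2 bounds $y-\bar y$, and the first equation of (4) bounds $z-\bar z$. This proves (ii).

Part (iii) is the Taylor expansion of the first equation of (4) and of $g$, together with (i). Part (iv) follows from (7) and (10). •

### 3.2 Acceptance test and Newton phase

For an approximate central point $w$, let $I=\{i:x^{(i)}\le z^{(i)}\}$ and let $S$ be its complement. We say that $w$ is *accepted* if

$$\max\{x^{(i)},z^{(i)}\}\ge s\ \text{ for all } i,\qquad d^TGd\ge\theta^6\|d\|^2\ \text{ for all } d\in T(x,I). \tag{14}$$

The *Newton phase* then fixes $x_I=0$ and applies Newton's method, starting from $u_0=(x_S,y)$, to

$$\Phi(x_S,y)=\big((\nabla f(x)-\nabla g(x)^Ty)_S,\ g(x)\big)=0 . \tag{15}$$

Its iterates are denoted by $w^k$, with $z^k=\nabla f(x^k)-\nabla g(x^k)^Ty^k$.

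We use the following form of Kantorovich's theorem [18, Section 12.6]. Suppose that $\|\Phi'(u_0)^{-1}\|\le\beta$ and $\|\Phi'(u_0)^{-1}\Phi(u_0)\|\le\alpha$. Suppose also that $\Phi'$ is $L$-Lipschitz within distance $2\alpha$ of $u_0$, and that $\alpha\beta L\le1/4$. Then the Newton iterates stay within that distance and converge quadratically to a zero $u_*$, with $\|u_k-u_*\|\le4\alpha\,2^{-2^k}$.

**Theorem 1** *Let A1 and A2 hold, and let $w$ be an accepted approximate central point for $b=v$. Then the Newton phase converges quadratically to a solution $w_*$ of (2), with $\|w^k-w_*\|\le2^{-2^k}$. Moreover*

$$x_*+z_*\ge\tfrac12se,\qquad d^TG(x_*,y_*)d\ge\tfrac12\theta^6\|d\|^2\ \text{ on } T(x_*,I), \tag{16}$$

*where $I$ is the set of active bounds at $x_*$. In particular, $x_*$ is a strict local minimiser of (1).*

**Proof** By (10) and (14), the components of $x_I$ and $z_S$ are at most $3s^2/2$. Hence $\Phi(u_0)\lesssim s^2$, and Lemma 2 applies at $x$.

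Consider the system
$$G_{SS}h-A_S^T\pi=\rho_1,\qquad A_Sh=\rho_2,$$
where $A_S$ consists of the columns $S$ of $A$. Write $h=h_1+h_2$, with $h_1$ the least norm solution of the second equation and $A_Sh_2=0$. Lemma 2(i) gives $h_1\lesssim\|\rho_2\|$. By (14),
$$\theta^6\|h_2\|^2\le h_2^T(\rho_1-G_{SS}h_1).$$
Lemma 2(i) then bounds $\pi$, and so the matrix of this system has an inverse of norm $O_\Lambda(\theta^{-6})$.

That matrix differs from $\Phi'(u_0)$ by $O_\Lambda(s^2)$. Kantorovich's theorem therefore applies with
$$\beta\lesssim\theta^{-6},\qquad L\lesssim1,\qquad \alpha\lesssim\theta^{-6}s^2\le\theta^{18}s .$$
It gives the stated convergence, and also $w_*-w\lesssim\theta^{18}s$.

By construction $g(x_*)=0$, $(x_*)_I=0$ and $(z_*)_S=0$. By (14), the remaining components of $x_*$ and $z_*$ are at least $s/2$. So $w_*$ satisfies (2) with strict complementarity, and Lemma 2(ii) gives the second part of (16). These are the second order sufficient conditions for a strict local minimiser [17, Theorem 12.6]. •

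## 4 Global convergence

It remains to produce an accepted point. Algorithm 2 makes one attempt, called a round, for each value of $\theta$.

**Algorithm 2**

> Let $\theta$ be the largest power of $1/2$ not exceeding $\Lambda^{-a_0}$.
>
> Repeat
>
> 1. Define $s$, $\mu$ and $N$ by (9).
> 2. Draw $J$ uniformly from $\{N+1,\dots,2N\}$, and independent normal vectors $\xi_1,\dots,\xi_J$ with mean $0$ and covariance $s^2I$. Set $c_j=-(\xi_{j+1}+\dots+\xi_J)$, so that $c_J=0$. If some $\|c_j\|>1$, reset $J=0$ and $c_0=0$.
> 3. For $j=0,\dots,J$, apply Algorithm 1 with $b_j=v+c_j$ and call the result $w_j$. Start from $\hat x$ if $j=0$. Otherwise start from the point among $x_0,\dots,x_{j-1}$ with the least value of $\phi(\cdot\,;b_j)$.
> 4. If $w_J$ is accepted, leave the loop and run the Newton phase. Otherwise halve $\theta$.
>
> End

The draws are independent of $v$, and nothing but $\theta$ is passed from one round to the next.

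Every starting point satisfies the hypothesis of Lemma 1. For $\hat x$ we have $\phi\le1/(8\mu)+O_\Lambda(1)$, and for the others we use Lemma 3(i). A round therefore takes at most

$$6N\mu^{-8}=6\,\theta^{-(208p+414)} \tag{17}$$

iterations of Algorithm 1.

We first study a round in which the walk *starts* at $v$, which we call the *forward model*. In it,
$$b_0=v,\qquad b_j=b_{j-1}+\xi_j\quad(1\le j\le3N),$$
and $J$ is drawn independently, as above. If $\|b_j\|\le\Lambda+1$, then $w_j$ is generated as in line 3. Otherwise $x_j$ is simply the best of $x_0,\dots,x_{j-1}$ for $\phi(\cdot\,;b_j)$.

In both cases $x_j$ is a function of $b_0,\dots,b_j$, it satisfies $x_j\lesssim1$ and $\phi(x_j;0)\lesssim1$, and

$$\phi(x_j;b_j)\le\phi(x_i;b_j)\qquad\text{for all } i\le j. \tag{18}$$

Lemmas 4 to 6 refer to the forward model. The first of them shows that (18) alone keeps the points from moving much faster than the walk.

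**Lemma 4** *For every integer $1\le M\le N$ we have $\mathbb E\|x_J-x_{J-M}\|\lesssim\theta^{-2}s\sqrt M$.*

**Proof** Let $V_j=\mathbb E\,\phi(x_j;b_j)$. Since $\mathbb E\|b_j\|\le\Lambda+s\sqrt{3Nn}\lesssim1$, we have $V_j\lesssim1$.

The function $\phi$ is affine in $b$, and the increments after time $i$ have mean zero and are independent of $x_i$. Hence $\mathbb E\,\phi(x_i;b_l)=V_i$ for $l\ge i$. By (18), the sequence $V_j$ is non-increasing.

Fix $i<j<l$ and let $Y=\phi(x_i;b_l)-\phi(x_j;b_l)$. By (18),
$$\phi(x_l;b_l)\le\min\{\phi(x_i;b_l),\phi(x_j;b_l)\}=\tfrac12\big(\phi(x_i;b_l)+\phi(x_j;b_l)-|Y|\big).$$
Taking expectations gives
$$\mathbb E|Y|\le V_i+V_j-2V_l\le2(V_i-V_l).$$

Given $b_0,\dots,b_j$, the variable $Y$ is normal with standard deviation $s\sqrt{l-j}\,\|x_i-x_j\|$. The mean modulus of a normal variable is at least $\sqrt{2/\pi}$ times its standard deviation. Therefore

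$$\mathbb E\|x_i-x_j\|\le\frac{\sqrt{2\pi}\,(V_i-V_l)}{s\sqrt{l-j}} . \tag{19}$$

Take $i=j-M$ and $l=j+M$, and average over $N<j\le2N$. Each difference $V_k-V_{k+1}$ is counted at most $2M$ times, so the average of $V_i-V_l$ is $O_\Lambda(M/N)$. The result follows because $Ns^2=\theta^2$. •

We now look at the walk on $p+1$ scales before time $J$. For $\ell=0,\dots,p$ define

$$s_\ell=\theta^{8\ell+16},\qquad r_\ell=\theta^{-4}s_\ell,\qquad \eta_\ell=\theta^{-5}s_\ell,\qquad t_\ell=J-s_\ell^2/s^2 .$$

The $t_\ell$ are integers with $J-N\le t_0<\dots<t_p=J-1$. Let $E$ be the event that

$$\|\xi_1+\dots+\xi_j\|\le\tfrac12\ \ (j\le2N),\qquad \|w_J-w_{t_\ell}\|\le\tfrac12r_\ell\ \ (0\le\ell\le p). \tag{20}$$

By Kolmogorov's maximal inequality, the first condition fails with probability at most $8n\theta^2$. When it holds, each $w_j$ with $j\le2N$ is an approximate central point for $b_j$.

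By Lemma 4, the quantity $\|x_J-x_{t_\ell}\|+\|b_J-b_{t_\ell}\|$ has mean $O_\Lambda(\theta^{-2}s_\ell)$. By Markov's inequality it exceeds $\theta^{-3}s_\ell$ with probability $O_\Lambda(\theta)$. Lemma 3(ii) and $p\le\Lambda$ then give

$$\Pr(E)\ge1-O_\Lambda(\theta). \tag{21}$$

On $E$, let $D_\ell$ be the set of nearly degenerate indices at $w_{t_\ell}$, that is, those $i$ with $\max\{x^{(i)},z^{(i)}\}\le\eta_\ell$. Since $\eta_0<1/\Lambda$, we have $|D_0|\le\kappa$. The next lemma shows that these sets shrink rapidly.

**Lemma 5** *The probability that $E$ occurs and $D_p\ne\emptyset$ is at most $p\theta$.*

**Proof** Write $\theta=2^{-m}$, so that $m\ge2\log\Lambda$. Fix $\ell<p$ and condition on $J$ and $b_0,\dots,b_{t_\ell}$. We may assume that $\|b_{t_\ell}\|\le\Lambda+1$, since otherwise $E$ cannot occur. The conditioning fixes $\bar w=w_{t_\ell}$ and $k=|D_\ell|$.

Put $w=w_{t_{\ell+1}}$, $\eta=\eta_{\ell+1}$ and $\xi=b_{t_{\ell+1}}-b_{t_\ell}$. The vector $\xi$ is normal, with independent components of standard deviation at least $s_\ell/2$. On $E$ we have $\|w-\bar w\|\le r_\ell$. Define
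$$P=\{i:x^{(i)}\le\eta\},\qquad Q=\{i:z^{(i)}\le\eta\}.$$
Then $P\cap Q=D_{\ell+1}$. Every index lies in $P\cup Q$, because $x^{(i)}z^{(i)}\le3\mu/2\le\eta^2$.

We first count the possible pairs $(P,Q)$. Note that $\eta_\ell-r_\ell>\eta$. If $\bar x^{(i)}>\eta_\ell$, then $i\in Q\setminus P$. If $\bar z^{(i)}>\eta_\ell$, then $i\in P\setminus Q$. So only the indices in $D_\ell$ are undetermined, and $(P,Q)$ belongs to a list of at most $3^k$ pairs that is fixed by $\bar w$. We keep in the list only those pairs with $\bar x^{(i)}\le\Lambda^{-4}$ on $P$. The actual pair has this property, since $\eta+r_\ell\le\theta$.

To each pair in the list attach the affine space
$$\mathcal A(P,Q)=\{\zeta-\bar Gh+\bar A^T\pi:\ \bar Ah=0,\ h_P=-\bar x_P,\ \zeta_Q=-\bar z_Q,\ \pi\in\Re^q\}.$$
By Lemma 2(i), the conditions on $h$ are linearly independent. Hence
$$\dim\mathcal A(P,Q)\le(n-q-|P|)+(n-|Q|)+q=n-|P\cap Q| .$$

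On $E$, the vector $\xi$ is close to the space attached to the actual pair. To see this, apply (12). Replace $z-\bar z$ by the vector $\zeta$ obtained by overwriting its components $Q$ with $-\bar z_Q$. Replace $x-\bar x$ by the vector $h$ supplied by Lemma 2(i). Since $x_P,z_Q\lesssim\eta$, we obtain
$$\mathrm{dist}(\xi,\mathcal A(P,Q))\lesssim\eta+r_\ell^2+\mu\lesssim\theta^3s_\ell .$$
This distance is therefore at most $\theta^2s_\ell/2$.

For a fixed affine space of codimension at least $\nu$, this has probability at most $\theta^{2\nu}$, as one sees by projecting $\xi$ on $\nu$ orthonormal normal directions. Take $\nu=\lfloor2k/m\rfloor+1$. The conditional probability that $E$ occurs and $|D_{\ell+1}|\ge\nu$ is then at most
$$3^k\theta^{2\nu}\le\theta^{2\nu-2k/m}\le\theta^\nu\le\theta .$$

Outside these $p$ exceptional events, on $E$ we have
$$|D_{\ell+1}|\le2|D_\ell|/m\le|D_\ell|/\log\Lambda\qquad(0\le\ell<p).$$
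By (8), $|D_p|\le\kappa/(\log\Lambda)^p<1$. •

The last increment of the walk is used to exclude small curvature.

**Lemma 6** *With probability $1-O_\Lambda(\theta)$, the event $E$ occurs and $w_J$ satisfies (14).*

**Proof** Put $\bar w=w_{J-1}$, $w=w_J$, $r=r_p$, $\eta=\eta_p$ and $I=\{i:\bar x^{(i)}\le\bar z^{(i)}\}$. By (21) and Lemma 5, we may work on the event that $E$ occurs and $D_p=\emptyset$.

The components $\bar z_I$ and $\bar x_S$ then exceed $\eta$, so those of $z_I$ and $x_S$ exceed $\eta/2\ge s$. The components of $\bar x_I,x_I,\bar z_S,z_S$ are at most $3\mu/\eta\le s^2$. Thus $w$ has the same index set $I$ and satisfies the first part of (14).

We claim that, apart from an event of probability $\theta$,

$$d^T\bar Gd\ge\tfrac12\theta^5\|d\|^2\qquad\text{on } T(\bar x,I). \tag{22}$$

There is nothing to prove if this subspace is $\{0\}$. Otherwise let $\lambda$ be the least eigenvalue of $\bar G$ restricted to the subspace, and let $d$ be a corresponding unit eigenvector. It is determined by $b_0,\dots,b_{J-1}$, so $|d^T\xi_J|\ge\theta s$ except with probability at most $\theta$.

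By (12) and Lemma 2(i), we have $x-\bar x=h+O_\Lambda(r^2)$ for some $h\in T(\bar x,I)$, and $\|h\|\le r$. Multiply the first equation of (12) by $d^T$, and use
$$\bar Ad=0,\qquad d^T(z-\bar z)\lesssim s^2,\qquad d^T\bar Gh=\lambda\,d^Th .$$
This gives
$$\theta s\le|d^T\xi_J|\le|\lambda|r+O_\Lambda(r^2).$$
Since $r^2\le\theta^{16}s$, it follows that $|\lambda|\ge\theta s/(2r)=\theta^5/2$.

On the other hand, Lemma 3(iv) gives $\lambda\ge-2\mu/\eta^2\ge-s$. Hence $\lambda\ge\theta^5/2$, which is (22). As $r\le\theta^{20}$, Lemma 2(ii) now yields the second part of (14) at $w$. •

We now return to Algorithm 2, in which the walk ends at $v$.

**Lemma 7** *Let A1–A3 hold. A round with parameter $\theta$ fails to produce an accepted point with probability $O_\Lambda(\theta)$.*

**Proof** Imagine that all of $\xi_1,\dots,\xi_{3N}$ are drawn in the round. In both models $b_j=b_0+\xi_1+\dots+\xi_j$. When no reset occurs, $w_J$ is the same function of $b_0,\dots,b_J$ in both.

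Let $\mathcal G$ be the set of values of $(b_0,J,\xi_1,\dots,\xi_{3N})$ for which the first condition of (20) holds, $\|b_j\|\le\Lambda+1$ for $j\le J$, and $w_J$ satisfies (14). By Lemma 6, $\mathcal G$ has probability $1-O_\Lambda(\theta)$ in the forward model, where $b_0=v$.

In Algorithm 2 we have instead $b_0=v-\Xi$, with $\Xi=\xi_1+\dots+\xi_J$. Condition on $J$ and on all the increments, which are independent of $v$. By A3, the two conditional laws of $b_0$ are at distance at most $\Lambda\|\Xi\|$. The two probabilities of $\mathcal G$ therefore differ by at most
$$\Lambda\,\mathbb E\|\Xi\|\le\Lambda s\sqrt{2Nn}\lesssim\theta .$$

On $\mathcal G$ every $\|c_j\|\le1$, so no reset occurs, $b_J=v$, and $w_J$ is accepted. •

The following theorem is the main result.

**Theorem 2** *Let A1 and A2 hold, and let $p$ be given by (8).*

*(i) For every $v$ and every outcome of the draws, one of two cases occurs. Either some round is accepted, and Algorithm 2 converges quadratically to a strict local minimiser of (1). Or the final points of the rounds form a bounded sequence, all of whose limit points satisfy (2) and the weak second order condition.*

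*(ii) There is an absolute constant $a$ with the following property. If A3 holds and $0<\delta<1$, then with probability at least $1-\delta$ a round is accepted within*
$$(\Lambda/\delta)^{ap}$$
*iterations of Algorithm 1. For every $0<\epsilon\le1/2$, a further $\lceil\log\log(1/\epsilon)\rceil$ Newton steps give a point within distance $\epsilon$ of a solution $w_*$ of (2). The point $x_*$ is a strict local minimiser of (1), and*
$$x_*+z_*\ge(\delta/\Lambda)^{ap}e,\qquad d^TG(x_*,y_*)d\ge(\delta/\Lambda)^a\|d\|^2\ \text{ on } T(x_*,I),$$
*where $I$ is the set of active bounds. Under A3, some round is accepted with probability one.*

*(iii) For Lebesgue almost every $v$ with $\|v\|\le\Lambda$, the first case of (i) occurs with probability one.*

**Proof** If a round is accepted, Theorem 1 applies. Otherwise every round ends at an approximate central point for $b=v$, and $\mu\to0$. By Lemma 3(i) these points are bounded. By (4) and (10), each limit point $w_*$ satisfies (2).

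Let $I=\{i:x_*^{(i)}=0\}$ and $d\in T(x_*,I)$. Along a subsequence converging to $w_*$, Lemma 2(i) supplies vectors $d'\in T(x,I)$ with $d'\to d$. The components $x^{(i)}$ with $i\notin I$ stay away from zero, so $\mu\|X^{-1}d'\|^2\to0$. Lemma 3(iv) then gives $d^TG(x_*,y_*)d\ge0$. This proves (i).

For (ii), regard the random numbers of all rounds as drawn in advance. By Lemma 7 there is an absolute constant $a_1\ge a_0$ such that the round with parameter $\theta$ fails with probability at most $\Lambda^{a_1}\theta$. Let $\theta_\delta$ be the largest power of $1/2$ not exceeding $\delta\Lambda^{-a_1}$.

With probability at least $1-\delta$, the algorithm accepts a round with $\theta\ge\theta_\delta>\delta\Lambda^{-a_1}/2$. By (17), the number of iterations up to that point is at most
$$12\,\theta_\delta^{-(208p+414)}\le(\Lambda/\delta)^{ap}$$
for a suitable absolute constant $a$. The remaining bounds follow from Theorem 1 and (9), after enlarging $a$ if necessary. Letting $\delta\to0$ shows that acceptance occurs with probability one.

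For (iii), apply (ii) with $v$ uniform in the ball of radius $\Lambda$, which satisfies A3, and use Fubini's theorem. •

## 5 Scope of the results

Each iteration uses a bounded number of evaluations of the data and of their first two derivatives, one linear system and one symmetric eigenvalue problem. The selection of starting points adds $O(N^2n)$ arithmetic operations to a round. In exact real arithmetic, the total work thus obeys a bound of the same form as in Theorem 2.

The bound $(\Lambda/\delta)^{ap}$ is polynomial whenever $\kappa\le(\log\Lambda)^{O(1)}$. In general, $p=O(\log n/\log\log n)$ for large $n$. As an example, take any quadratic function with coefficients in $[-1,1]$ on the unit simplex, written with $g(x)=2(e^Tx-1)$, and let $\sigma\le1$. Then A1–A3 hold with $\Lambda$ polynomial in $n/\sigma$.

Theorem 2 cannot be obtained by showing that every solution of (2) is well conditioned. Consider, on the cube $[0,1]^n$, the function
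$$\sum_{i=2}^nx^{(i)}(1-x^{(i)})+x^{(1)}\Big(\sum_{i=2}^n2^{1-i}x^{(i)}-\frac12\Big)+v^Tx,\qquad n\ge3,\quad\|v\|\le\frac14 .$$
At the vertices with $x^{(1)}=0$, the derivative with respect to $x^{(1)}$ runs through a grid of spacing $2^{1-n}$ whose range contains zero. The bounds on the other variables have positive multipliers there. So, for every such $v$, some vertex is stationary and has a multiplier smaller than $2^{1-n}$.

The result has several limitations. The minimiser is that of the perturbed objective $f$, and for a prescribed $v$ only part (i) of Theorem 2 applies. In contrast with [2], the algorithm uses second derivatives, which are assumed Lipschitz, and regularity is required on all of $\Omega$ rather than along the iterates. The exponent $a$ is large, and no claim of practical efficiency is made. We have not obtained a polynomial bound for general $\kappa$. The obstacle is the $p$ successive scales of Lemma 5.
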